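# THE EXCHANGE RATE BETWEEN DATA AND SOLVER CALLS IN UPPER CONFIDENCE BOUNDS FOR SAMPLE AVERAGE APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The empirical likelihood (EL) upper confidence bound on the optimal value of a stochastic program is defined by a nonconvex max-max problem. We determine how many solver calls are needed to produce a valid bound that is as tight. "Valid" means asymptotic coverage, uniformly in the dimension, under a third-moment condition at an optimal solution. "As tight" means no larger, with a prescribed probability, up to a constant times the range of the objective divided by the sample size.

For fixed $f\in[1/2,1)$ and $\beta\to0$, matching the one-degree-of-freedom EL bound computed from a fraction $f$ of the data, at confidence $1-\beta$, takes $\beta^{-f/(1-f)+o(1)}$ calls. The largest optimal value over random subsamples achieves this without convexity or smoothness. No method that accesses the feasible set only through a solver does better, even for linear objectives with Gaussian data. In dimension $p$, any such method that makes $\exp(o(\sqrt p))$ calls and never exceeds a fixed-radius EL bound on the full sample has worst-case coverage at most $1/2$. This includes alternating maximization with arbitrary restarts.

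## 1 INTRODUCTION

Consider the stochastic program

$$z^*=\max_{\theta\in\Theta}E[h(X;\theta)],\tag{1}$$

where the law of $X$ is seen only through i.i.d. observations $X_1,\ldots,X_n$. Sample average approximation (SAA) replaces the expectation by a sample mean. To certify that a decision is nearly optimal, one needs an upper confidence bound on $z^*$. Lam and Zhou (2015, 2017) proposed the empirical likelihood (EL) bound

$$\overline Z_\rho=\sup\Big\{\max_{\theta\in\Theta}\sum_{i=1}^nw_ih(X_i;\theta):\ -2\sum_{i=1}^n\log(nw_i)\le\rho,\ \sum_{i=1}^nw_i=1,\ w>0\Big\}.\tag{2}$$

They noted that (2) is nonconvex even when $h$ is concave in $\theta$, and suggested alternating maximization as a heuristic. They also proposed Dirichlet and bootstrap methods, which solve many randomly weighted SAA problems instead. Their comparison leaves a basic question: how many SAA solves does it take to obtain the statistical performance of (2)?

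Related work follows two lines. The first concerns the radius. Let $\Phi$ be the standard normal distribution function and $z_\beta=\Phi^{-1}(1-\beta)$. Since (2) dominates the scalar EL bound at an optimal solution, $\rho=z_\beta^2$ already gives asymptotic coverage at least $1-\beta$ (Owen 2001). Duchi, Glynn, and Namkoong (2021) show that one degree of freedom is exact for regular problems with a unique solution, and Namkoong (2026) calibrates EL at ties. We therefore take radii that do not grow with the dimension as our benchmark.

The second line builds bounds from repeated solves. It includes batching (Mak, Morton, and Wood 1999), one or two replications (Bayraksan and Morton 2006), bagging (Lam and Qian 2018), and the cheap bootstrap (Lam 2022; RoyChowdhury and Lam 2026). To our knowledge, neither line provides a lower bound on the number of solves, or a method guaranteed to be as tight as (2) regardless of dimension.

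We provide both, and they agree up to a constant factor. Suppose that a bound may use all the data and $M$ solves. It must be as tight as (2) applied to a fraction $f\in[1/2,1)$ of the data, in a sense defined in Section 2.1. For any fixed radius above an explicit threshold, the smallest achievable worst-case asymptotic miss probability is of order

$$\pi(f,M)=\Phi\Big(-\sqrt{\tfrac{1-f}{f}}\;z_{1/(M+1)}\Big),\tag{3}$$

with constants independent of $f$ and $M$. Thus a small proportion of extra data removes the nonconvexity. The cost is independent of the dimension, but it is necessarily exponential in the reciprocal of that proportion. The lower bound applies to methods that see the feasible set only through a solver.

Trading data for computation is a familiar theme in estimation (Chandrasekaran and Jordan 2013). Random perturbation is also a standard substitute for intractable optimistic programs in linear bandits, where the usual analysis loses a dimension-dependent factor (Dani, Hayes, and Kakade 2008; Abeille and Lazaric 2017). The contribution here is the sharp, dimension-free rate (3).

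Section 2 states and proves the results for the optimal value. Section 3 transfers them to the optimality gap. Section 4 compares the methods and records the limits of the analysis, and Section 5 tabulates (3).

## 2 THE COST OF BOUNDING THE OPTIMAL VALUE

### 2.1 Setting and Main Result

Fix $\Lambda\ge2$ and $\alpha\in(0,1)$. We consider all problems that satisfy the following condition, in any dimension.

**Assumption 1** The weighted SAA problems attain their maxima, and the resulting quantities are measurable. Problem (1) has an optimal solution $\theta^*$ with
$$E|h(X;\theta^*)-z^*|^3\le\Lambda\,\big(\operatorname{Var}h(X;\theta^*)\big)^{3/2}<\infty.$$

An *$M$-solve procedure* knows $h$ and the data, may randomize, and may compute without limit. Its only access to $\Theta$ is through at most $M$ adaptive calls to a solver. Each call submits a weighted sample average, or any finite concave function, and receives a maximizer over $\Theta$. In case of ties the solver may return any maximizer. The procedure outputs a number $U$. Its *miss probability* is
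$$\limsup_{n\to\infty}\ \sup\ P(U<z^*),$$
where the supremum is over problems and solvers.

For $S\subset\{1,\ldots,n\}$, let $V(S)$ be the SAA optimal value and $\overline Z_\rho(S)$ the bound (2), both computed from the observations in $S$. Put $V(\emptyset)=-\infty$. Let
$$b=\sup_{i,\theta}h(X_i;\theta)-\inf_{i,\theta}h(X_i;\theta)$$
be the range of the objective on the data.

Now let $S$ retain each index independently with probability $f$. A procedure has *efficiency $f$ at radius $\rho$* if there is a constant $C$ such that, for every problem and every $n$,

$$P\Big(U\le\overline Z_\rho(S)+\frac{Cb}{|S|}\Big)\ge1-\alpha.\tag{4}$$

The right side of the inner inequality is $+\infty$ if $S$ is empty. For bounded objectives the last term is of order $1/n$, below the usual $1/\sqrt n$ scale of a confidence bound.

Throughout, put
$$\ell=\log(5/\alpha),\qquad K=\big(\sqrt{\log M+2\ell}+\sqrt\ell\,\big)^2 .$$

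**Theorem 1** Let $f\in[1/2,1)$ and $M\ge1$.

(a) For every $\rho>2(1-f)K$, some $M$-solve procedure has efficiency $f$ at radius $\rho$ and miss probability at most $2\pi(f,M)$.

(b) Every $M$-solve procedure with efficiency $f$ at some fixed radius has miss probability at least $(1-\alpha)\pi(f,M)/6$. This remains true if only convex feasible sets, linear objectives and Gaussian data are considered.

The threshold in (a) admits the usual EL calibration when the confidence level is high, and any larger radius when $f$ is close to one. Let $M^*$ be the least number of solves that permits both efficiency $f$ at radius $\rho$ and miss probability at most $\beta$.

**Corollary 2** (i) Fix $f\in[1/2,1)$ and take $\rho=z_\beta^2$. As $\beta\to0$,
$$M^*\asymp\frac1{\Phi\big(-z_\beta\sqrt{f/(1-f)}\big)}=\beta^{-f/(1-f)+o(1)},$$
where the implied constants depend only on $f$ and $\alpha$.

(ii) Fix $\beta<(1-\alpha)/2$ and $\rho>z_\beta^2$. As $f\to1$,
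$$\tfrac12z^2_{\beta/(1-\alpha)}-o(1)\le(1-f)\log M^*\le\tfrac12z_\beta^2+o(1).$$

Both results are proved in Section 2.3.2. We record two elementary facts for later use.

First, write EL weights as $w_i=(1+d_i)/|S|$ and put $\varphi(x)=2(x-\log(1+x))$. The constraints become $\sum d_i=0$ and $\sum\varphi(d_i)\le\rho$. Since $\varphi(x)=2\int_0^xy(1+y)^{-1}dy$,

$$\frac{x^2}{1+|x|}\le\varphi(x)\le\frac{x^2}{1-|x|},\tag{5}$$

where the upper bound requires $|x|<1$. In particular, every feasible $d$ satisfies $\|d\|\le\sqrt\rho+\rho$.

Second, define
$$G_f(x)=\Phi\big(\sqrt{(1-f)/f}\;\Phi^{-1}(x)\big),$$
so that $\pi(f,M)=G_f(1/(M+1))$. With $\varepsilon=(1-f)/f\le1$, the derivative of $G_f$ is $\sqrt\varepsilon\exp\{(1-\varepsilon)\Phi^{-1}(x)^2/2\}$. Hence $G_f$ is increasing, and on $[0,1/2]$ it is concave with $G_f(0)=0$ and $G_f(x)\ge x$.

### 2.2 The Subsampling Method

Draw independent subsets $S_1,\ldots,S_M$, each retaining every index independently with probability $q$, and report

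$$U_{q,M}=\max_{1\le j\le M}V(S_j).\tag{6}$$

We will take $q$ slightly larger than $f$. Extremes of subsample estimates have been used as confidence limits by Hartigan (1969) and by Kuchibhotla, Balakrishnan, and Wasserman (2024). Nemirovski and Shapiro (2006) use order statistics of replicated optimal values for chance constraints. What is new is the comparison of (6) with (2), and its optimality.

#### 2.2.1 Statistical Guarantees

**Theorem 3** Under Assumption 1, for $q\in[1/2,1)$ and all $n$ and $M$,
$$P(U_{q,M}<z^*)\le\pi(q,M)+2^{-M-1}+C_0\Big(\frac{\Lambda^2(1+\log M)^7}{n}\Big)^{1/8},$$
where $C_0$ is a universal constant.

If $h(X;\theta^*)$ is constant, a miss requires all subsets to be empty, and the claim is immediate. Otherwise, let $Y_i$ be $h(X_i;\theta^*)$ standardized, and put $W_j=n^{-1/2}\sum_{i\in S_j}Y_i$. A miss implies $\max_jW_j\le0$. The vector $W$ is a normalized sum of i.i.d. centered vectors. It has the same covariance as
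$$\widetilde W_j=qZ_0+\sqrt{q(1-q)}\,Z_j,$$
where $Z_0,\ldots,Z_M$ are independent standard normals.

We compare the two maxima by the smoothing argument of Chatterjee (2005) and Chernozhukov, Chetverikov, and Kato (2013). Put $l=1+\log M$ and fix $\delta>0$. The function $(\delta/l)\log\sum_j\exp(lx_j/\delta)$ lies between $\max_jx_j$ and $\max_jx_j+\delta$. Its $k$th derivative in a direction $v$ is $(l/\delta)^{k-1}$ times the $k$th cumulant of a distribution on the coordinates of $v$.

Composing it with a smooth step gives a function $F$ such that
$$1\{\max_jx_j\le0\}\le F(x)\le1\{\max_jx_j\le2\delta\},\qquad|\partial_v^3F|\le Cl^2\delta^{-3}\|v\|_\infty^3,$$
with $C$ universal. Before normalization, the third moment of the sup norm is at most $\Lambda$ for an original summand and $O(l^{3/2})$ for a Gaussian one. Replacing the summands one at a time and expanding to third order therefore changes $EF$ by $O(\Lambda l^{7/2}\delta^{-3}n^{-1/2})$.

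The common term $qZ_0$ gives $\max_j\widetilde W_j$ a density bounded by one. Optimizing over $\delta$ shows that $P(\max_jW_j\le0)$ exceeds $P(\max_j\widetilde W_j\le0)$ by at most the last term in the theorem.

Finally, $P(\max_j\widetilde W_j\le0)=EG_q(\zeta)$, where $\zeta=\Phi(-\max_{j\ge1}Z_j)$ is the minimum of $M$ independent uniforms. By concavity,
$$EG_q(\zeta)\le EG_q(\min\{\zeta,\tfrac12\})+\tfrac12P(\zeta>\tfrac12)\le G_q\Big(\frac1{M+1}\Big)+2^{-M-1}.$$
This proves Theorem 3. ∎

#### 2.2.2 Comparison with Empirical Likelihood

The next result holds conditionally on any data set. It involves no measure of the size of $\Theta$.

**Theorem 4** Let $0<f<q<1$, and put
$$\gamma=\frac{q-f}{q(1-q)},\qquad g=\sqrt{40\gamma/\alpha}.$$
Suppose that $g\le1/10$ and $\rho\ge2(1+2g)(1-q)K$. Then for every data set, with probability at least $1-\alpha$ over the subsets,
$$U_{q,M}\le\overline Z_\rho(S)+\frac{5K}{\gamma^2q(1-q)}\cdot\frac b{|S|}.$$

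The idea is that the best of $M$ subsamples behaves like a subsample conditioned on an event of probability about $1/M$. This conditioning perturbs the inclusion probabilities. We thin the conditioned subsample so that it becomes an exactly unconditioned one of rate $f$, and then undo the thinning with weights inside the EL ball. The construction combines a sequential coupling in the style of Marton (1996) with the inverse probability weights of Horvitz and Thompson (1952).

*Step 1: reduction to a threshold.* Fix the data. We may assume $b<\infty$. Identify subsets with vectors in $\{0,1\}^n$, and let $P_q$ be the product Bernoulli($q$) law. Let $T$ be the largest value of $V$ for which $A=\{V\ge T\}$ has $P_q(A)\ge\alpha/(5M)$. A union bound gives $P(U_{q,M}>T)\le\alpha/5$.

If $T=-\infty$ we are done. Otherwise, it suffices to show that the right side in the theorem is at least $T$ with probability at least $1-4\alpha/5$. This statement concerns only the law of $S$, so we may construct $S$ as we wish.

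*Step 2: thinning.* Draw $B$ from $P_q(\cdot\mid A)$, and let
$$r_i=P(B_i=1\mid B_1,\ldots,B_{i-1}).$$
Put $\eta=q-f$. Call $i$ *regular* if $|r_i-q|\le\eta$, in which case $r_i\ge f$. With i.i.d. uniforms $\omega_i$ independent of $B$, define
$$J_i=\begin{cases}B_i\,1\{\omega_i\le f/r_i\}&\text{if $i$ is regular},\\ 1\{\omega_i\le f\}&\text{otherwise}.\end{cases}$$
Given $(B_k,\omega_k)_{k<i}$, the variable $J_i$ equals one with probability $f$. Hence $S=\{i:J_i=1\}$ has the required law.

*Step 3: the perturbation is small.* For $s\in(0,1)$, let
$$H(r)=r^{1-s}q^s+(1-r)^{1-s}(1-q)^s.$$
Let $L_i$ equal $q/r_i$ if $B_i=1$, and $(1-q)/(1-r_i)$ otherwise. The conditional mean of $L_i^s$ given the past is $H(r_i)$, and $\prod_iL_i=P_q(A)$. Therefore
$$1=E\prod_i\frac{L_i^s}{H(r_i)}\ge P_q(A)^s\,E\exp\sum_i\big(1-H(r_i)\big).$$
By Markov's inequality, except with probability $\alpha/5$,
$$\sum_i\big(1-H(r_i)\big)\le s(\log M+\ell)+\ell .$$

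The function $H$ is concave, with $H(q)=1$ and $H'(q)=0$. If $|r-q|\le\eta$, then $r\le(1+\gamma)q$ and $1-r\le(1+\gamma)(1-q)$, so
$$-H''(r)\ge\frac{s(1-s)}{(1+\gamma)^2q(1-q)}.$$
Consequently, for every $r\in[0,1]$, the quantity $1-H(r)$ is at least half this constant times $\min\{(r-q)^2,\eta^2\}$.

Choose $s$ to minimize
$$\frac{s(\log M+\ell)+\ell}{s(1-s)}=\frac{\log M+2\ell}{1-s}+\frac\ell s.$$
The minimum is $K$. Thus, except with probability $\alpha/5$,

$$\sum_i\min\{(r_i-q)^2,\eta^2\}\le2(1+\gamma)^2q(1-q)K.\tag{7}$$

On this event, the number $\nu$ of irregular indices satisfies

$$\nu\le\frac{2(1+\gamma)^2K}{\gamma^2q(1-q)}.\tag{8}$$

Put $u_i=r_i/q-1$ for regular $i$, and $u_i=0$ otherwise. Then $|u_i|\le\delta:=\gamma(1-q)$. The variables $x_i=\gamma u_i^2/\delta^2$ lie in $[0,\gamma]$ and are determined by the past. The conditional mean of $\exp(J_ix_i)$ is at most $\exp\{(1+\gamma)fx_i\}$, so
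$$E\exp\sum_i\big(J_i-(1+\gamma)f\big)x_i\le1.$$
Apply Markov's inequality and then (7). Outside a further event of probability $\alpha/5$,

$$\sum_{i\in S}u_i^2\le(1+\gamma)f\sum_iu_i^2+\frac{\ell\delta^2}\gamma\le2(1+\gamma)^4(1-q)K.\tag{9}$$

*Step 4: undoing the thinning.* Let $\theta_B$ attain $V(B)$, and put $a_i=h(X_i;\theta_B)-T$. Then $|a_i|\le b$ and $\sum_iB_ia_i\ge0$. Let $I$ be the set of regular indices with $B_i=1$, and let $D^2=\sum_{i\in I}a_i^2$.

Given $B$, the variables $J_i$ for $i\in I$ are independent with means $f/r_i$. Hence $\sum_{I\cap S}(1+u_i)a_i$ has conditional mean and variance
$$\frac fq\sum_Ia_i\ge-b\nu,\qquad\sum_Ia_i^2\,\frac{f(r_i-f)}{q^2}\le2\delta D^2 .$$
Also, $\sum_{I\setminus S}a_i^2$ has conditional mean at most $2\delta D^2$. By the inequalities of Chebyshev and Markov,

$$\sum_{I\cap S}(1+u_i)a_i\ge-b\nu-\sqrt{10\delta/\alpha}\,D\quad\text{and}\quad\sum_{I\cap S}a_i^2\ge\frac{D^2}2,\tag{10}$$

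except with probability $\alpha/5+4\delta\le2\alpha/5$.

Assume (7), (9) and (10), which hold together with probability at least $1-4\alpha/5$. We may also assume $S\ne\emptyset$. Put $\lambda=2\sqrt{10\delta/\alpha}=g\sqrt{1-q}$, and define
$$d_i=u_i+\lambda a_i/D\quad(i\in I\cap S),\qquad d_i=0\quad(i\in S\setminus I).$$
If $D=0$, omit the term in $\lambda$. Every index in $S\setminus I$ is irregular, so (10) gives

$$\sum_{i\in S}(1+d_i)a_i\ge-2b\nu.\tag{11}$$

*Step 5: feasibility.* We have $\gamma\le g/400$ and $K\ge9$. Hence $|d_i|\le1.01g$, and (9) gives
$$\|d\|\le(1+\gamma)^2\sqrt{2(1-q)K}+\lambda\le(1+g/4)\sqrt{2(1-q)K}.$$
Set $w_i=(1+d_i)/\sum_{j\in S}(1+d_j)$. Applying $\log(1+x)\le x$ to the normalizing factor, and then (5), we obtain
$$-2\sum_S\log(|S|w_i)\le\sum_S\varphi(d_i)\le\frac{(1+g/4)^2}{1-1.01g}\,2(1-q)K\le\rho.$$
So $w$ is feasible. By (11),
$$\overline Z_\rho(S)\ge T-\frac{2b\nu}{(1-1.01g)|S|}.$$
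Substituting (8) proves Theorem 4. ∎

### 2.3 Limits on All Procedures

#### 2.3.1 A Hidden Extreme Point

For a compact convex set $\mathcal Y\subset\mathbb R^p$ and a constant $c\ge0$, consider

$$\Theta=\{(x,y):0\le x\le1,\ y\in x\mathcal Y\},\qquad h(X;x,y)=(1-x)c+\langle X,y\rangle.\tag{12}$$

With $X\sim N(\mu,I_p)$, the optimal value is $\max\{c,\max_{y\in\mathcal Y}\langle\mu,y\rangle\}$, and Assumption 1 holds.

We compare a ball with a ball that has one extra extreme point. This pair is a standard device for oracle lower bounds on the radius of a convex body (Brieden et al. 2001). The additional ingredient here is to align the mean of the data with the extra point. The point is then valuable, while the data reveal slightly too little about it for the solver to find it.

Let $p\to\infty$ with $n\ge p$. Fix $t>0$, and let $L$, which may depend on $p$, satisfy $t\le2L$ and $L^2=o(\sqrt p)$. Define
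$$m'=\frac{L^2}t,\quad m=m'+t,\quad\tau=\sqrt{m'^2+L^2},\quad\kappa=\frac m{\sqrt p},\quad R=\frac\tau{\sqrt{1+\kappa^2}},\quad\Gamma=\tau\sqrt{\frac pn}.$$
Then $\kappa\to0$ and $m/\tau=\sqrt{1+t^2/L^2}$.

Draw $v\sim N(0,I_p)$ and set $\mu=\kappa v/\sqrt n$. The *ball problem* uses $\mathcal Y_0=\{y:\|y\|\le R\}$. The *enlarged problem* uses $\mathcal Y_v=\operatorname{conv}(\mathcal Y_0\cup\{v\})$. They share the same data and the same $c$. Let $U_0$ be the output of a procedure on the ball problem. Probabilities in the next lemma include the draw of $v$.

**Lemma 5** (i) Suppose the procedure makes at most $M$ solves, where $M$ may depend on $p$, and has miss probability at most $\beta$. If $\delta\sqrt p\to\infty$, then
$$\limsup_{p\to\infty}\ \big(1-(M+2)\Phi(-L)\big)\,\Phi(-t)\;P\Big(U_0<(1-\delta)\sqrt{1+t^2/L^2}\;\Gamma\Big)\le\beta.$$

(ii) On the ball problem, for fixed $\rho$ and $f\in(0,1]$,
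$$\overline Z_\rho(S)\le\max\big\{c,\ f^{-1/2}\,\Gamma\,(1+O_P(p^{-1/2}))\big\}.$$
If $c=0$, then also $b/|S|=O_P(\Gamma p^{-1/2})$.

To prove (i), run the procedure on the ball problem with a fixed rule for ties. Every submitted objective is concave. The $j$th objective therefore has a supergradient $(g_{j0},g_j)$ at the returned point such that this point maximizes the corresponding linear function over $\Theta$ (Rockafellar 1970, Theorem 27.4). The vectors $g_j$ depend only on the data and the procedure's randomization.

The maximum of that linear function is $\max\{0,\ g_{j0}+\max_{y\in\mathcal Y}\langle g_j,y\rangle\}$. It is the same for $\mathcal Y_0$ and $\mathcal Y_v$ on the event
$$\mathcal H=\{\langle g_j,v\rangle\le R\|g_j\|\text{ for all }j\}.$$
On $\mathcal H$, every answer is thus also correct for the enlarged problem. Let the solver for the enlarged problem return the ball's answer whenever that answer is correct. The two runs then coincide on $\mathcal H$.

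We bound the probability of $\mathcal H$ given the data and the randomization. The sample mean $\bar X$ is sufficient for $v$, and $\sqrt n\bar X$ equals $\kappa v$ plus a standard normal vector. Hence $\xi=\sqrt{1+\kappa^2}\,v$ has conditional law $N(\hat m e,I_p)$, where
$$e=\frac{\bar X}{\|\bar X\|},\qquad\hat m=\frac{\kappa\sqrt n\,\|\bar X\|}{\sqrt{1+\kappa^2}}.$$
Since $\hat m/\kappa$ has the $\chi_p$ distribution, $\hat m-m=O_P(\kappa)=o_P(1)$.

For $g_j\ne0$, write $g_j/\|g_j\|=e\cos\psi_j+e_j\sin\psi_j$, where $e_j$ is a unit vector orthogonal to $e$ and $\sin\psi_j\ge0$. Suppose that $|\langle e,\xi\rangle|\le m'$ and that $\langle e_j,\xi\rangle\le L$ for all $j$. The Cauchy–Schwarz inequality then gives $\langle g_j,\xi\rangle\le\tau\|g_j\|$, so $\mathcal H$ occurs.

The component of $\xi$ along $e$ is conditionally independent of the others. The conditional probability of $\mathcal H$ is therefore at least
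$$\big(1-M\Phi(-L)\big)_+\big(\Phi(-t)-\Phi(-t-2m')\big)-o_P(1).$$
Log-concavity of $\Phi$ and the inequality $2m'\ge L$ give $\Phi(-t-2m')\le2\Phi(-t)\Phi(-L)$. So the conditional probability is at least

$$\big(1-(M+2)\Phi(-L)\big)\Phi(-t)-o_P(1).\tag{13}$$

The optimal value of the enlarged problem is at least
$$\langle\mu,v\rangle=\sqrt{1+t^2/L^2}\;\Gamma\,\|v\|^2/p,$$
and $P(\|v\|^2<(1-\delta)p)\to0$. Let $\mathcal E$ be the event in (i). On $\mathcal E\cap\mathcal H$, outside an event of vanishing probability, the procedure misses on the enlarged problem. Averaging its guarantee over $v$ yields $P(\mathcal E\cap\mathcal H)\le\beta+o(1)$. Since $\mathcal E$ is determined by the data and the randomization, (13) proves (i).

For (ii), let $\Xi$ be the $n\times p$ matrix with rows $X_i-\mu$. Its operator norm is $O_P(\sqrt n)$, because $p\le n$. Every feasible EL weight vector satisfies
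$$R\Big\|\sum_Sw_iX_i\Big\|\le R\|\bar X_S\|+\frac{R(\sqrt\rho+\rho)\|\Xi\|}{|S|},$$
where $\bar X_S$ is the mean over $S$. The last term is $O_P(R/\sqrt n)=O_P(\Gamma p^{-1/2})$.

Given $S$, the vector $\bar X_S$ is centered isotropic normal with coordinate variance $\kappa^2/n+1/|S|\le(1+\kappa^2)/|S|$. Also $|S|=fn(1+O_P(n^{-1/2}))$. These facts give the first claim. If $c=0$, then $b\le2R(\|\mu\|+\|\Xi\|)=O_P(R\sqrt n)$, which gives the second. ∎

#### 2.3.2 Proofs of Theorem 1 and Corollary 2

For Theorem 1(a), use (6) with $q$ slightly larger than $f$. Theorem 4 gives efficiency $f$ at radius $\rho$. Since $2^{-M}\le1/(M+1)\le\pi(q,M)$, Theorem 3 bounds the miss probability by $\frac32\pi(q,M)$. This is at most $2\pi(f,M)$ when $q$ is close enough to $f$.

For Theorem 1(b), let the procedure have miss probability $\beta$. Fix $x\in(0,1/(M+2))$. Apply Lemma 5 with $c=0$, $L=z_x$, $\delta=p^{-1/4}$, and $t$ slightly larger than $L\sqrt{(1-f)/f}$. Then $\sqrt{1+t^2/L^2}>f^{-1/2}$. By (4) and part (ii) of the lemma, the event in part (i) has probability at least $1-\alpha-o(1)$. Letting $t$ decrease to $L\sqrt{(1-f)/f}$ gives

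$$\beta\ge(1-\alpha)\big(1-(M+2)x\big)G_f(x).\tag{14}$$

Take $x=1/(2M+4)$, which is at least $1/(3M+3)$. Concavity gives $G_f(x)\ge\pi(f,M)/3$, and (b) follows. ∎

For Corollary 2, note that $G_f^{-1}(\beta)=\Phi(-z_\beta\sqrt{f/(1-f)})$. By the normal tail asymptotics, this function is regularly varying at zero with index $f/(1-f)$.

In case (i), take $M=\lceil1/G_f^{-1}(\beta/2)\rceil$. Then $2(1-f)K\sim fz_\beta^2$, so Theorem 1(a) applies for small $\beta$. Conversely, Theorem 1(b) gives $M^*+1\ge1/G_f^{-1}(6\beta/(1-\alpha))$. By regular variation, the two bounds have the same order.

In case (ii), choose $\beta'<\beta$ with $z_{\beta'}^2<\rho$, and take $M=\lceil1/G_f^{-1}(\beta')\rceil$. As $f\to1$, both $2(1-f)\log M$ and $2(1-f)K$ tend to $z_{\beta'}^2$. Theorems 3 and 4, with $q$ close enough to $f$, show that eventually $M^*\le M$. Letting $\beta'\uparrow\beta$ gives the upper bound.

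For the lower bound, put $x=\delta/(M^*+2)$ in (14), with $\delta>0$ small. This gives
$$M^*+2\ge\frac{\delta}{G_f^{-1}\big(\beta/((1-\alpha)(1-\delta))\big)}.$$
Let $f\to1$ and then $\delta\downarrow0$. ∎

### 2.4 Computational Load of Empirical Likelihood

When EL and its competitor use the same data, the separation grows with the dimension. Note that EL with $\rho=z_\beta^2$ is itself valid uniformly over the Gaussian problems (12). Indeed, $h(X;\theta^*)$ is normal, and the scalar EL bound is equivariant under changes of location and scale.

**Theorem 6** Fix $\rho>0$, $\beta<1/2$ and $a<1-2\beta$. There is $c_1>0$ with the following property. Suppose a procedure has miss probability at most $\beta$ and makes at most $M_p$ solves on the problems (12), where $\log M_p=o(\sqrt p)$. Then for all large $p$ and all $n\ge p$, some Gaussian problem (12) satisfies
$$P\Big(\overline Z_\rho=z^*\ \text{ and }\ U\ge z^*+c_1\frac{\sqrt p}{\log(M_p+2)}\cdot\frac\sigma{\sqrt n}\Big)\ge a,$$
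where $\sigma^2=\max_\theta\operatorname{Var}h(X;\theta)>0$.

In particular, a procedure that makes $\exp(o(\sqrt p))$ solves and never reports more than $\overline Z_\rho$ has miss probability at least $1/2$.

To prove this, choose $t,\delta_0\in(0,1)$ so small that
$$1-\frac\beta{(1-\delta_0)\Phi(-t)}>a.$$
Put $L^2=2\log((M_p+2)/\delta_0)$ and $\Delta=\sqrt{1+t^2/L^2}-1$. Then $(M_p+2)\Phi(-L)\le\delta_0$ and $\Delta\ge t^2/(4L^2)$. In particular, $\Delta\sqrt p\to\infty$.

Take $c=(1+\Delta/3)\Gamma$, and follow any sequence with $n\ge p$. On the ball problem, $R\|\mu\|=o_P(\Gamma)$. Together with Lemma 5(ii) for $f=1$, this shows that $\overline Z_\rho=c=z^*$ with probability tending to one.

Apply Lemma 5(i) with $\delta=\Delta/(3+3\Delta)$. It shows that $U_0\ge c+\Delta\Gamma/3$ with a probability whose lower limit exceeds $a$. Here $\sigma=R$ and $\Gamma\ge\sigma\sqrt{p/n}$, so the excess has the stated size. These probabilities are averages over $v$, so some fixed $v$ attains the bound for the joint event.

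The final assertion follows because the displayed event is incompatible with $U\le\overline Z_\rho$. ∎

Alternating maximization spends one solve per iteration and reports the value of a feasible point of (2). Theorem 6 therefore applies to it under any scheme of starting points and restarts. At a fixed radius, failing to reach the global optimum costs coverage as well as numerical accuracy.

For completeness, we show that (2) is also hard for explicitly given linear programs. The argument is a variant of the known hardness of norm maximization (Bodlaender et al. 1990).

**Proposition 7** Let $\rho\ge1$ be a polynomially bounded, polynomial-time computable function of the dimension. For (12) with $\mathcal Y=[-1,1]^p$ and rational data, it is NP-hard to decide whether $\overline Z_\rho$ exceeds the SAA optimal value.

Take a graph with $p$ vertices, $m$ edges and maximum cut $k^*$, and an integer $1\le k\le m$. Let $e_1,\ldots,e_p$ be the coordinate vectors. For each edge $\{i,j\}$, use the two observations $\pm(e_i-e_j)/2$, each repeated $r$ times. Choose $r\ge400m^2\rho$ of polynomial size. The sample mean is zero, so the SAA value is $c$.

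Averaging the weights over copies preserves the objective and feasibility. We may therefore work with $2m$ observations $x_i$ and radius $\rho'=\rho/r$. By (5), within the hyperplane $\sum d_i=0$, the feasible set lies between the Euclidean balls of radii $\sqrt{\rho'}(1\pm\sqrt{\rho'})$.

The vector $(\langle x_i,y\rangle)_i$ sums to zero, and its largest squared norm over the cube is $2k^*$. Hence $\overline Z_\rho=\max\{c,z\}$ for some $z\ge0$ with
$$|2m^2z^2/\rho'-k^*|\le1/8.$$
Choose a rational $c>0$ with $2m^2c^2/\rho'\in[k-3/4,\,k-1/4]$. Then $\overline Z_\rho>c$ exactly when $k^*\ge k$. Deciding the latter is NP-complete (Garey, Johnson, and Stockmeyer 1976). ∎

## 3 THE COST OF BOUNDING THE OPTIMALITY GAP

Let $\hat\theta$ be a candidate solution chosen independently of the data. Its optimality gap is the optimal value of (1) with objective $h(X;\theta)-h(X;\hat\theta)$. Theorems 3 and 4 apply when Assumption 1 and the range $b$ refer to this difference. The resulting bound is the largest in-sample gap of $\hat\theta$ over the $M$ subsamples.

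The lower bounds carry over by taking $\hat\theta=(0,0)$ in (12), whose payoff is the constant $c$. Thus Theorem 1 and Corollary 2 also give the cost of certifying a candidate solution.

In this form, Theorem 6 describes problems on which EL certifies a gap of exactly zero. On the same problems, a valid procedure with polynomially many solves reports a gap of at least order $\sqrt p/\log p$ standard errors, with probability that can be taken arbitrarily close to $1-2\beta$.

## 4 COMPARISON OF THE METHODS

EL is a natural benchmark because no valid method matches it on all problems with a fixed proportion less data, whatever its computing budget. To see this, take the simplex in $\mathbb R^p$ with a linear objective, $N(\mu,I_p)$ data and $n\ge p$. The case $\mu=0$ is asymptotically indistinguishable from the case in which one random coordinate equals $(1-\delta)\sqrt{2\log p/n}$ (Ingster and Suslina 2003). At $\mu=0$, any valid bound must therefore reach this level with probability at least $1-\beta-o(1)$. Fixed-radius EL with $fn$ observations gives $(1+o_P(1))\sqrt{2\log p/(fn)}$, which is smaller when $f>1$ and $\delta$ is small.

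The noninformative Dirichlet method of Lam and Zhou (2015) has efficiency at most $1/2$, for any fixed number of draws. Its weights satisfy $n\sum w_i^2\to2$ in probability, so each draw on the ball problem with $c=0$ has value $(\sqrt2+o_P(1))\Gamma$. Extra draws refine its quantile but leave this excess unchanged. Theorem 1 identifies a better use of a large budget, which is to perturb the data less and go further into the tail.

The analysis has four limits.

- The statistical lower bounds concern solver access. They do not exclude better methods that exploit an explicit description of $\Theta$. Proposition 7 concerns only the evaluation of (2).
- Those lower bounds assume a fixed radius. They do not cover the more conservative $\chi^2_{p+1}$ radius of Lam and Zhou, although Theorem 4 and Proposition 7 allow it.
- Theorems 3 and 4 hold at every sample size, but their remainders are not sharp. The radius required by Theorem 4 is conservative outside the two regimes of Corollary 2.
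- Theorem 4 is informative only when the objective has finite range on the data.

## 5 NUMERICAL ILLUSTRATION

Table 1 evaluates $1/G_f^{-1}(\beta)$, the value of $M+1$ at which (3) equals $\beta$. The entries are rounded values of the formula. They are not simulation results, and they omit the constant factors in Theorem 1.

| $1-\beta$ | $f=1/2$ | $f=2/3$ | $f=0.8$ | $f=0.9$ |
|---|---|---|---|---|
| 90% | 10 | 29 | 190 | $1.7\times10^4$ |
| 95% | 20 | 100 | 2000 | $2.5\times10^6$ |
| 99% | 100 | 2000 | $6.1\times10^5$ | $6.7\times10^{11}$ |

Table 1: Number of solves indicated by (3), by confidence level and efficiency.

At 95% confidence, the budget of 2000 solves used in the experiments of Lam and Zhou (2015) corresponds to $f\approx0.8$. Raising $f$ to $0.9$ multiplies this figure by more than a thousand.
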